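# Cyclic Hybrid Steepest-Descent Methods for Strictly Monotone Operators of Class (S)₊: Strong Convergence and Its Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be the common fixed point set of finitely many nonexpansive mappings on a real Hilbert space that satisfy Bauschke's condition. We study the cyclic hybrid steepest-descent method for the variational inequality of an operator $F$ over $C$, without strong monotonicity or Lipschitz continuity. Suppose that $F$ is strictly monotone, of class $(S)_+$ and bounded on bounded sets, that a solution exists, and that the step sizes vanish, have divergent sum and satisfy an exponential-sum condition. Then the iterates either converge in norm to the solution or tend to infinity. The second alternative is excluded if, for instance, $F$ is cocoercive or one mapping has bounded range. Conversely, let $F$ be continuous and bounded on bounded sets, in dimension at least two. Then convergence to a solution for all such families with bounded ranges, from every initial index and point, forces strict monotonicity, the property $(S)_+$ and all three step-size conditions. We apply the results to constrained generalized pseudoinverses with nonsmooth objectives.

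**Key Words:** Hybrid steepest-descent methods, variable parameters, strictly monotone operators, class $(S)_+$, nonexpansive mappings, constrained generalized pseudoinverses.

## 1. Introduction

Throughout, $H$ is a real Hilbert space. Given an operator $F$ on $H$ and a nonempty closed convex set $C$, we seek $u^*\in C$ with
$$\mathrm{VI}(F,C)\qquad \langle F(u^*),v-u^*\rangle\ge0\quad\text{for all }v\in C .$$

Suppose that $C$ is described by nonexpansive mappings $T_1,\dots,T_N:H\to H$, and let $[n]\in\{1,\dots,N\}$ be congruent to $n$ modulo $N$. Yamada's hybrid steepest-descent method (Ref. 1) avoids the projection onto $C$ by iterating
$$u_n=T_{[n]}u_{n-1}-\alpha_nF(T_{[n]}u_{n-1}).\tag{1}$$
For $F(x)=x-a$ this is the iteration studied by Halpern, Wittmann and Bauschke (Refs. 2–4). The usual assumption on the mappings is Bauschke's condition,
$$C=\bigcap_{i=1}^N\operatorname{Fix}(T_i)=\operatorname{Fix}(T_{[j+N]}\cdots T_{[j+1]})\neq\emptyset,\qquad j=1,\dots,N.\tag{2}$$

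For strongly monotone Lipschitzian $F$, Yamada proved strong convergence when

(P1) $\alpha_n\to0$,

(P2) $\sum_n\alpha_n=\infty$,

and $\sum_n|\alpha_{n+N}-\alpha_n|<\infty$. Xu and Kim (Ref. 5) replaced the last condition by $\alpha_n/\alpha_{n+N}\to1$. Zeng, Wong and Yao (Ref. 6, Theorem 3.2) used variable parameters $\alpha_n=\lambda_n\mu_n$ and exchanged (P1) for an asymptotic inequality on the iterates. Suzuki (Ref. 7) narrowed the gap between necessary and sufficient step-size conditions for Halpern's iteration.

The results of Refs. 1, 5 and 6 rest on the fact that $I-\mu F$ is a contraction for small $\mu$. The known reductions to Halpern's iteration also use contraction properties; see Suzuki (Ref. 8), who allows Meir–Keeler contractions, and Aoyama and Kimura (Ref. 9). The closest earlier result without such a property is due to Ogura and Yamada (Ref. 10; see also Ref. 11). In finite dimension, for a paramonotone Lipschitzian $F$ and one attracting mapping with bounded fixed point set, the distance from the iterates to the solution set tends to zero. Recent work on related bilevel methods in Hilbert space obtains weak convergence under additional assumptions on the lower-level problem (Ref. 12).

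We ask for which pairs $(F,\{\alpha_n\})$ the method converges strongly for arbitrary nonexpansive mappings satisfying (2). Two further conditions enter the answer. The first is Browder's condition (Ref. 13):

$(S)_+$ If $x_i\rightharpoonup x$ and $\limsup_i\langle F(x_i),x_i-x\rangle\le0$, then $x_i\to x$.

For the second, write $s(W)=\sum_{k\in W}\alpha_k$ for a finite set $W$ of indices. An *interval* means a finite interval of integers.

(P3) For every $\zeta\in\mathbb C$ with $|\zeta|=1$ and $\zeta^N\ne1$,
$$\omega_n(\zeta):=\sup\Big\{\Big|\sum_{k\in W}\alpha_k\zeta^k\Big|:\ W\subset[n,\infty)\text{ an interval},\ s(W)\le1\Big\}\longrightarrow0 .$$

Our main result, Theorem 3.2, concerns operators that are continuous and bounded on bounded sets, with $\dim H\ge2$. The method converges to a solution for all families with bounded ranges satisfying (2), from every initial index and point, *if and only if* $F$ is strictly monotone of class $(S)_+$ and (P1)–(P3) hold. In particular, no prescribed sequence of step sizes enlarges this class of operators.

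Theorem 3.1 proves the sufficiency in a form that allows set-valued operators and unbounded ranges. It contains Theorem 3.2 of Ref. 6, apart from an elementary case in which $F(u^*)=0$ (Remark 3.1).

The main difficulty is that $(S)_+$ gives information only at the weak limit of a sequence. For general nonexpansive mappings, and without a contraction estimate, weak cluster points of the iterates are not known in advance to lie in $C$. We therefore work with weighted averages. Lemma 2.3 places their weak cluster points in $C$. It is a nonlinear ergodic statement in the tradition of Baillon (Ref. 14), and (P3) is modelled on the spectral criterion for linear weighted averages (Ref. 15). Lemma 2.4 then passes from weak convergence of the averages to norm information on individual iterates. It adapts the Young-measure treatment of monotone operators (cf. Ref. 16) to the weak topology of $H$.

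## 2. Preliminaries

A set-valued operator $F$ is always assumed to have nonempty values on all of $H$. It is *strictly monotone* if $\langle g-g',x-x'\rangle>0$ whenever $x\ne x'$, $g\in F(x)$ and $g'\in F(x')$. Condition $(S)_+$ is then required for every choice of $g_i\in F(x_i)$. A point $u^*\in C$ solves $\mathrm{VI}(F,C)$ if some $w\in F(u^*)$ satisfies $\langle w,v-u^*\rangle\ge0$ for all $v\in C$. A strictly monotone operator admits at most one solution.

The first two lemmas are classical.

**Lemma 2.1** (Ref. 17, Chapter III). If $F:H\to H$ is continuous and monotone and $C$ is nonempty, bounded, closed and convex, then $\mathrm{VI}(F,C)$ has a solution.

**Lemma 2.2** (Herglotz). Every positive semidefinite sequence $\{\Gamma(h)\}_{h\in\mathbb Z}$ has the form $\Gamma(h)=\int\zeta^h\,d\sigma(\zeta)$ for a finite positive measure $\sigma$ on the unit circle.

**Lemma 2.3.** Assume (2), and let $\alpha_n\ge0$ satisfy (P1) and (P3). Let $W_i=[n_i,m_i)$ be intervals with $n_i\to\infty$ and $\inf_is(W_i)>0$. For each $i$, let the points $y_k=y_k^i$, $n_i\le k\le m_i$, satisfy $\|y_k\|\le M$ and
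$$\|y_{k+1}-T_{[k+1]}y_k\|\le M\alpha_k,\qquad k\in W_i,$$
where $M$ is independent of $i$. Then every weak cluster point of
$$\bar y_i=\frac1{s(W_i)}\sum_{k\in W_i}\alpha_ky_k$$
belongs to $C$.

**Proof.** After a translation and an enlargement of $M$, we may assume that $0\in C$. Extend each sequence by $y_{k+1}=T_{[k+1]}y_k$ for $k\ge m_i$. The bound $\|y_k\|\le M$ persists.

Split $W_i$ into residue classes modulo $N$, and pass to a subsequence along which the share of $s(W_i)$ carried by each class converges. Classes with limiting share zero contribute nothing, and $C$ is convex. It therefore suffices to treat one class
$$P_i=\{k\in W_i:k\equiv j \ (\mathrm{mod}\ N)\},\qquad \inf_i s(P_i)/s(W_i)>0.$$
Let $E_i$ denote the mean over $k\in P_i$ with weights $\alpha_k/s(P_i)$. We assume that $E_iy_k\rightharpoonup v_0$ and show that $v_0\in C$. Put $S=T_{[j+N]}\cdots T_{[j+1]}$ and $\bar\alpha_i=\sup_{k\ge n_i}\alpha_k$. The letter $K$ denotes constants independent of $i$ and of the number $\varepsilon$ used in Step 4.

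*Step 1. Asymptotically conserved quantities.* Let $D_k$ be either $\|y_k-p\|^2$ with $p\in C$ fixed, or $\|y_{k+hN}-y_k\|^2$ with $h\ge0$ fixed. This sequence is bounded. By nonexpansiveness, the sum of its upward jumps is at most $Ks(W_i)$. Hence
$$\sum_{k\ge n_i}|D_{k+1}-D_k|\le K(1+s(W_i))\le Ks(P_i).\tag{3}$$
For fixed $t$, it follows that $E_i|D_{k+tN}-D_k|\le KtN\bar\alpha_i\to0$. Also, $\|y_{k+tN}-S^ty_k\|\le MtN\bar\alpha_i$ for $k\in P_i$. Therefore
$$E_i\big(\|y_k-p\|^2-\|S^ty_k-p\|^2\big)\to0,\tag{4}$$
$$E_i\big(\|S^hy_k-y_k\|^2-\|S^{t+h}y_k-S^ty_k\|^2\big)\to0.\tag{5}$$

*Step 2. A spectral bound.* Along a diagonal subsequence, $E_iS^ty_k\rightharpoonup v_t$ for all $t\ge0$, and all the limits $\lim_iE_i\langle S^ty_k,S^{t'}y_k\rangle$ exist. By (4) with $p=0$, (5) and polarization, these limits depend only on $|t-t'|$. They form a positive semidefinite sequence. Let $\sigma$ be its measure from Lemma 2.2. For finitely many real coefficients $c_t$, weak lower semicontinuity and convexity give
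$$\Big\|\sum_tc_tv_t\Big\|^2\le\lim_iE_i\Big\|\sum_tc_tS^ty_k\Big\|^2=\int\Big|\sum_tc_t\zeta^t\Big|^2d\sigma .$$
The polynomials $L^{-1}\sum_{t<L}\zeta^t$ converge in $L^2(\sigma)$ to the indicator of $\{1\}$. Hence $q_L=L^{-1}\sum_{t<L}v_t$ converges in norm to some $q$. Apply the last inequality to $\sum_tc_t(v_t-q_L)$ and let $L\to\infty$. This yields
$$\Big\|\sum_tc_t(v_t-q)\Big\|^2\le\int_{\zeta\ne1}\Big|\sum_tc_t\zeta^t\Big|^2d\sigma.\tag{6}$$

*Step 3. $q\in C$.* Fix $x\in H$, $p\in C$ and $t,h\ge0$. Expand both sides of
$$\|S^tx-S^{t+h}y_k\|^2\le\|x-S^hy_k\|^2$$
about $p$, apply $E_i$ and use (4). In the limit,
$$2\langle x-p,v_h-p\rangle\le2\langle S^tx-p,v_{t+h}-p\rangle+\|x-p\|^2-\|S^tx-p\|^2.\tag{7}$$
Take $p=0$ and $t=1$, average over $h<L$, and let $L\to\infty$. We obtain $\|Sx-q\|\le\|x-q\|$ for all $x$. The choice $x=q$ gives $q\in\operatorname{Fix}(S)=C$.

*Step 4. $v_0=q$.* Fix $\varepsilon\in(0,1)$. For large $i$, partition $W_i$ into consecutive intervals $B$ with $s(B)\le\varepsilon$, all but the last having $s(B)\ge\varepsilon/2$. There are at most $Ks(P_i)/\varepsilon$ of them.

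For a block $B$ meeting $P_i$, put $m=\max(B\cap P_i)$, and put $t(k)=(m-k)/N$ for $k\in B\cap P_i$. Then $\|S^{t(k)}y_k-y_m\|\le M\varepsilon$. Inequality (7) holds for all $x$ and $t$, so we may take $x=y_k$, $t=t(k)$, $h=0$ and $p=q$. With $D_k=\|y_k-q\|^2$, this gives
$$2\langle y_k-q,v_0-q\rangle\le2\langle y_m-q,v_{t(k)}-q\rangle+(D_k-D_m)+K\varepsilon .$$
Multiply by $\alpha_k/s(P_i)$ and sum over $k\in P_i$. By (3) and $s(B)\le\varepsilon$, the terms $D_k-D_m$ contribute at most $K\varepsilon$. Applying (6) in each block, we get
$$2E_i\langle y_k-q,v_0-q\rangle\le\frac K\varepsilon\Big(\int_{\zeta\ne1}f_i^2\,d\sigma\Big)^{1/2}+K\varepsilon,$$
where
$$f_i(\zeta)=\max_B\Big|\sum_{k\in B\cap P_i}\alpha_k\zeta^{t(k)}\Big|\le1 .$$
The inner sum equals
$$\frac1N\sum_{\xi^N=\zeta^{-1}}\xi^{-m}\sum_{k\in B}\alpha_k\xi^k.$$
So (P3) gives $f_i(\zeta)\to0$ for each $\zeta\ne1$. By dominated convergence, $2\|v_0-q\|^2\le K\varepsilon$. Since $\varepsilon$ is arbitrary, $v_0=q\in C$. $\square$

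**Lemma 2.4.** Let $F$ be strictly monotone of class $(S)_+$, possibly set-valued, and let $w\in F(0)$. Let $\nu_i$ be finitely supported probability measures on the graph of $F$, with supports in a common bounded subset of $H\times H$. Suppose that
$$\int x\,d\nu_i(x,g)\rightharpoonup0,\qquad\int\langle g-w,x\rangle\,d\nu_i(x,g)\to0 .$$
Then, along a subsequence, there are points $(x_i,g_i)\in\operatorname{supp}\nu_i$ with $\|x_i\|\to0$.

**Proof.** Replacing $F$ by $F-w$, assume that $w=0$. Then $\langle g,x\rangle\ge0$ on the graph. By Markov's inequality, we may discard from $\nu_i$ a set of mass tending to zero and renormalize, so that
$$\max\{\langle g,x\rangle:(x,g)\in\operatorname{supp}\nu_i\}\to0.\tag{8}$$
The hypotheses are preserved.

All the supports lie in $B\times B$, where $B$ is a closed ball in a separable closed subspace of $H$. In the weak topology, $B\times B$ is compact and metrizable. Along a subsequence, $\nu_i$ therefore converges weakly to a probability measure $\nu$ on this space. Let $Z=\operatorname{supp}\nu$. Every open neighborhood of a point of $Z$ meets $\operatorname{supp}\nu_i$ for all large $i$. Hence each point of $Z$ is the weak limit of a sequence $(x_i,g_i)\in\operatorname{supp}\nu_i$. Moreover,
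$$\int\langle a,v\rangle\,d\nu(v,h)=0\qquad\text{for all }a\in H.\tag{9}$$

Take $(v,h),(v',h')\in Z$, with approximating sequences $(x_i,g_i)$ and $(x'_l,g'_l)$. In $\langle g_i-g'_l,x_i-x'_l\rangle\ge0$, let first $l\to\infty$ and then $i\to\infty$. By (8),
$$\langle h,v'\rangle+\langle h',v\rangle\le0.\tag{10}$$

Let $\bar h$ be the mean of $h$ under $\nu$. By (9), the integral of the left side of (10) with respect to $(v,h)$ equals $\langle\bar h,v'\rangle$. This function of $(v',h')$ is continuous and nonpositive on $Z$, and its integral is zero by (9). So it vanishes on $Z$.

Consequently, for each fixed $(v',h')\in Z$, the left side of (10) is a continuous nonpositive function of $(v,h)\in Z$ with integral zero. It too vanishes on $Z$. Taking the two points equal, we find that $\langle h,v\rangle=0$ for all $(v,h)\in Z$.

Now fix $(v,h)\in Z$ and an approximating sequence. By (8), $\langle g_i,x_i-v\rangle\to-\langle h,v\rangle=0$. Thus $x_i\to v$ in norm by $(S)_+$. For $g\in F(v/2)$,
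$$0\le\langle g_i-g,x_i-v/2\rangle\to-\langle g,v/2\rangle .$$
Since $0\in F(0)$, strict monotonicity forces $v=0$. $\square$

## 3. Hybrid Steepest-Descent Algorithms without Strong Monotonicity

We first write (1) in a form that admits set-valued operators.

**Algorithm 3.1.** Let $\alpha_n\ge0$. Choose an index $n_0\ge0$ and a point $u_{n_0}\in H$. For $n>n_0$, put
$$y_n=T_{[n]}u_{n-1},\qquad g_n\in F(y_n),\qquad u_n=y_n-\alpha_ng_n .$$
Any sequence obtained in this way is called a *run*.

**Theorem 3.1.** Let $T_1,\dots,T_N$ be nonexpansive and satisfy (2). Let $F$ be strictly monotone, of class $(S)_+$ and bounded on bounded sets, possibly set-valued. Suppose that $\mathrm{VI}(F,C)$ has a solution $u^*$ and that (P1)–(P3) hold.

(i) For each $R>0$ there is an index $n(R)$ with the following property. If a run satisfies $\|u_n-u^*\|\le R$ for some $n\ge n(R)$, then $\|u_k-u^*\|\le3R$ for all $k\ge n$, and $u_k\to u^*$ in norm. In particular, every run satisfies either $u_n\to u^*$ or $\|u_n\|\to\infty$.

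(ii) Every run converges in norm to $u^*$ if one of the following holds:

- (a) some $T_i$ has bounded range;
- (b) $F$ is single-valued and cocoercive, that is, $\langle Fx-Fy,x-y\rangle\ge\beta\|Fx-Fy\|^2$ for some $\beta>0$ and all $x,y$;
- (c) $\sum_n\alpha_n^2<\infty$, and $\|g\|\le\kappa(1+\|x\|)$ for some $\kappa$ and all $x\in H$, $g\in F(x)$.

**Remark 3.1.** Summation by parts gives, for an interval $W\subset[n,\infty)$,
$$|1-\zeta^N|\,\Big|\sum_{k\in W}\alpha_k\zeta^k\Big|\le2N\sup_{k\ge n}\alpha_k+\sum_{k\in W}|\alpha_{k+N}-\alpha_k| .$$
So, under (P1), each of the conditions $\sum_n|\alpha_{n+N}-\alpha_n|<\infty$ and $\alpha_n/\alpha_{n+N}\to1$ implies (P3). A strongly monotone Lipschitzian operator is cocoercive, strictly monotone and of class $(S)_+$, and its variational inequality is solvable.

The parameters $\alpha_n=\lambda_n\mu_n$ in Theorem 3.2 of Ref. 6 satisfy (P2) and $\alpha_n/\alpha_{n+N}\to1$. If $\alpha_n\to0$, that theorem is thus a special case of (ii)(b). If $\alpha_n\not\to0$, then (1) shows that $u_n\to u^*$ is possible only when $F(u^*)=0$. In that case convergence follows at once from the estimate $\|u_n-u^*\|\le(1-\tau\lambda_n)\|u_{n-1}-u^*\|$, with $\tau>0$, in Step 1 of their proof.

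In this comparison we read the hypotheses of Ref. 6 as its proof uses them. The products are ordered as in (2), and the assumptions on $F$ hold on $H$. Imposing them only on $C$ would not suffice, as $H=\mathbb R$, $N=1$, $T_1=F=-I$ shows.

**Remark 3.2.** The hypotheses do not provide a modulus of monotonicity, even at a single point. On $\ell^2\times\mathbb R$, let
$$F(\xi,t)=(\xi+A\xi,\ t-2\|\xi\|),\qquad Ae_j=e_j/j .$$
This operator is Lipschitzian. For $x-x'=(\Delta\xi,\Delta t)$,
$$\langle Fx-Fx',x-x'\rangle\ge(\|\Delta\xi\|-|\Delta t|)^2+\langle A\Delta\xi,\Delta\xi\rangle .$$
Hence $F$ is strictly monotone and of class $(S)_+$. Yet the points $x_j=(e_j,1)$ have norm $\sqrt2$ and satisfy $\langle F(x_j)-F(0),x_j\rangle=1/j\to0$.

**Proof of Theorem 3.1.** Translate so that $u^*=0$, and choose $w\in F(0)$ with $\langle w,v\rangle\ge0$ for all $v\in C$. Every run satisfies
$$\|y_{k+1}-v\|^2\le\|y_k-v\|^2-2\alpha_k\langle g_k,y_k-v\rangle+\alpha_k^2\|g_k\|^2,\qquad v\in C.\tag{11}$$
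Fix $\rho>0$, and let $G$ bound the values of $F$ on the ball $\|x\|\le\rho$. A *piece* is a finite stretch $y_n,\dots,y_m$ of some run that lies in this ball. Its *length* is $s([n,m))$. Along a piece, $\|y_{k+1}-T_{[k+1]}y_k\|\le G\alpha_k$, so Lemma 2.3 is available.

*Step 1. For all $\varepsilon,\Lambda>0$, every piece of length at most $\Lambda$ that starts sufficiently late satisfies $\|y_m\|^2\le\|y_n\|^2+\varepsilon$.*

Otherwise there are pieces on intervals $W_i=[n_i,m_i)$, with $n_i\to\infty$ and $s(W_i)\le\Lambda$, that violate this bound. By (11) with $v=0$ and by monotonicity,
$$\varepsilon<s(W_i)\Big(-2\langle w,\bar y_i\rangle+G^2\sup_{k\ge n_i}\alpha_k\Big).$$
In particular, $\inf_is(W_i)>0$. Lemma 2.3 then gives $\liminf_i\langle w,\bar y_i\rangle\ge0$. The right side therefore has nonpositive upper limit, a contradiction.

*Step 2. For each $\delta>0$ there is $\Lambda>0$ such that every piece of length at least $\Lambda$ that starts sufficiently late contains a point of norm less than $\delta$.*

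Otherwise there are pieces on intervals $W_i$, with $n_i\to\infty$ and $s(W_i)\to\infty$, all of whose points have norm at least $\delta$. Let $\nu_i$ give mass $\alpha_k/s(W_i)$ to $(y_k,g_k)$ for $k\in W_i$. By Lemma 2.3, we may assume that $\bar y_i\rightharpoonup z\in C$. Summing (11) and dividing by $s(W_i)$, we obtain
$$\limsup_i\int\langle g,x-v\rangle\,d\nu_i(x,g)\le0,\qquad v\in C.\tag{12}$$

Take $v=z/2\in C$ and $h\in F(z/2)$. Monotonicity and (12) give $\langle h,z/2\rangle\le0$, whereas $\langle w,z/2\rangle\ge0$. Strict monotonicity forces $z=0$.

Now (12) with $v=0$ shows that the nonnegative integrals $\int\langle g-w,x\rangle\,d\nu_i$ tend to zero. Lemma 2.4 yields points of the pieces with norms tending to zero, a contradiction.

*Step 3. For each $R>0$ there is $n(R)$ such that $n\ge n(R)$ and $\|y_n\|\le R$ imply $\|y_k\|\le2R$ and $\|u_k\|\le3R$ for all $k\ge n$.*

Take $\rho=3R$, and let $\Lambda$ be given by Step 2 for $\delta=R$. Choose $n(R)$ so large that, from this index on, Step 2 applies, Step 1 applies with $\varepsilon=R^2$ and length $\Lambda+1$, and $\alpha_k\le1$, $\alpha_kG\le R$.

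Suppose that $m>n$ is the first index with $\|y_m\|>2R$. Then $\|y_m\|\le\|u_{m-1}\|\le3R$. Let $l$ be the last index in $[n,m)$ with $\|y_l\|\le R$. The piece $y_{l+1},\dots,y_m$ has length less than $\Lambda$ by Step 2. Hence $s([l,m))\le\Lambda+1$, and Step 1 gives $\|y_m\|^2\le2R^2$, a contradiction. The bound on $u_k$ follows from $\alpha_kG\le R$.

*Step 4. Proof of (i).* If $\|u_n\|\le R$ with $n\ge n(R)$, then $\|y_{n+1}\|\le R$, and Step 3 gives the asserted bound. Let $\delta>0$. By Step 2 and (P2), we have $\|y_k\|<\delta$ for arbitrarily large $k$. Step 3 with $\delta$ in place of $R$ gives $\limsup_k\|u_k\|\le3\delta$. Thus $u_k\to0$.

*Step 5. Proof of (ii).* In case (a), $\{y_n\}$ and hence $\{u_n\}$ are bounded along one residue class, so (i) applies.

For the other cases, let $\{u'_k\}$ be a run started at $0$ at an index beyond $n(1)$. It is bounded by (i). Put $d_k=\|u_k-u'_k\|$. In case (b), the mapping $I-\alpha_kF$ is nonexpansive once $\alpha_k\le2\beta$, so $d_k$ is eventually nonincreasing. In case (c), monotonicity gives
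$$d_k^2\le d_{k-1}^2+\alpha_k^2\|g_k-g'_k\|^2\le d_{k-1}^2+K\alpha_k^2(1+d_{k-1}^2)$$
for a constant $K$, so $d_k$ is bounded. In both cases $\{u_k\}$ is bounded, and (i) applies. $\square$

We now show that the conditions on the operator and on the parameters are jointly necessary. No monotonicity is presupposed.

**Theorem 3.2.** Let $\dim H\ge2$ and $N\ge1$. Let $F:H\to H$ be continuous and bounded on bounded sets, and let $\alpha_n\ge0$. The following are equivalent.

(I) For all nonexpansive $T_1,\dots,T_N$ with bounded ranges that satisfy (2), every run of Algorithm 3.1 converges in norm to a solution of $\mathrm{VI}(F,C)$.

(II) $F$ is strictly monotone and of class $(S)_+$, and (P1)–(P3) hold.

**Remark 3.3.** In finite dimension, every continuous $F$ is bounded on bounded sets and of class $(S)_+$. The condition on the operator then reduces to strict monotonicity.

**Remark 3.4.** Condition (2) is needed as well if a given family with $C=\bigcap_i\operatorname{Fix}(T_i)\neq\emptyset$ is to work for all data satisfying (II). Suppose that $a\notin C$ is fixed by $T_{[j+N]}\cdots T_{[j+1]}$. Take $F(x)=x-a$, and let $\alpha_k=1/k$ for $k\equiv j\pmod N$ and $\alpha_k=0$ otherwise. The run with $u_j=a$ returns to $a$ every $N$ steps.

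**Proof of Theorem 3.2.** If (II) holds, then (I) follows from Lemma 2.1 and Theorem 3.1(ii)(a). Assume (I).

We shall use the following test family several times. Let $J=\{p+te:|t|\le r\}$, where $\|e\|=1$ and $r>0$. With $P_J$ the metric projection, put
$$T_1=2p-P_J,\qquad T_2=\dots=T_N=P_J .$$
Then (2) holds with $C=\{p\}$. Let $\chi_k=(-1)^{\lfloor(k-1)/N\rfloor}$ and $f(t)=\langle F(p+te),e\rangle$, and let $\pi$ be the projection of $\mathbb R$ onto $[-r,r]$. Writing $y_k=p+\chi_kt_ke$, we have
$$t_{k+1}=\pi\big(t_k-\alpha_k\chi_kf(\chi_kt_k)\big).\tag{13}$$
By (I), $t_k\to0$ for every initial index and every initial value in $[-r,r]$.

*Step 1. There is no segment $J$ for which $f$ is constant on $[-r,r]$.* Suppose that $f\equiv c$. Since $t_k\to0$, the projection in (13) is eventually inactive, and so $\sum_kc\alpha_k\chi_k$ converges. A run started sufficiently late with $t_n=r/2$ then stays in $[r/4,3r/4]$, a contradiction. In particular, $F\not\equiv0$.

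*Step 2. (P1) and (P2) hold.* Choose $p$ with $F(p)\ne0$, and let every $T_i$ be the constant mapping with value $p$. Then $u_n=p-\alpha_nF(p)\to p$, which gives (P1).

In (13), $|t_{k+1}-t_k|\le\alpha_k\max_{[-r,r]}|f|$. If $\sum_k\alpha_k<\infty$, a run started sufficiently late with $t_n=r$ would stay above $r/2$. This gives (P2).

*Step 3. (P3) holds.* Translate so that $w=F(0)\ne0$. Identify a two-dimensional subspace containing $w$ with $\mathbb C$, and let $D$ be its closed unit disc. For $|\zeta|=1$ with $\zeta^N\ne1$, put $T_1=\dots=T_N=\zeta^{-1}P_D$. Then (2) holds with $C=\{0\}$, so any run satisfies $u_k\to0$ and $y_k\to0$.

Let $w_k$ be the orthogonal projection of $F(y_k)$ onto this plane. Then $w_k\to w$, and $y_{k+1}=\zeta^{-1}(y_k-\alpha_kw_k)$ for large $k$. Hence, for large $n$ and $m\ge n$,
$$w\sum_{k=n}^{m-1}\alpha_k\zeta^k=\zeta^ny_n-\zeta^my_m+\sum_{k=n}^{m-1}\alpha_k\zeta^k(w-w_k).$$
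As $n\to\infty$, the right side tends to zero uniformly over $m$ with $s([n,m))\le1$. This is (P3).

*Step 4. $F$ is strictly monotone.* Suppose first that $F$ is not monotone. Then $f(r)<f(-r)$ for some segment $J$. By continuity, there are $c\in\mathbb R$, $\gamma>0$ and $\delta\in(0,r)$ with
$$f(t)\le c-\gamma,\qquad f(-t)\ge c+\gamma\qquad(r-\delta\le t\le r).$$
Whenever $t_k\ge r-\delta$, equation (13) gives
$$t_{k+1}\ge\min\{r,\ t_k+\alpha_k(\gamma-c\chi_k)\}.\tag{14}$$

Since $\chi_{k+N}=-\chi_k$, the sequence $\chi_k$ is a linear combination of the sequences $\xi^k$ with $\xi^N=-1$. Split any late interval $W$ into at most $1+2s(W)$ intervals $B$ with $s(B)\le1$. By (P3), there are numbers $\beta_n\to0$ such that
$$\Big|\sum_{k\in W}\alpha_k\chi_k\Big|\le\beta_n(1+2s(W))$$
for large $n$ and all intervals $W\subset[n,\infty)$. Fix such an $n$ with $|c|\beta_n\le\min\{\delta,\gamma/2\}$. Then $\sum_{k\in W}\alpha_k(\gamma-c\chi_k)\ge-\delta$ for all these intervals.

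Start with $t_n=r$. Induction in (14) gives
$$t_m\ge r+\min_{n\le l\le m}\sum_{k=l}^{m-1}\alpha_k(\gamma-c\chi_k)\ge r-\delta\qquad(m\ge n),$$
which contradicts $t_m\to0$. So $F$ is monotone.

If $F$ were not strictly monotone, then $f$ would be nondecreasing with $f(-r)=f(r)$ for some segment. This is excluded by Step 1.

*Step 5. $F$ is of class $(S)_+$.* Suppose not. After a translation and a passage to a subsequence, there are points with
$$x_j\rightharpoonup0,\qquad\|x_j\|\to\ell>0,\qquad\limsup_j\langle F(x_j),x_j\rangle\le0 .$$
Put $w=F(0)$. By monotonicity, $\langle F(x_j),x_j\rangle\to0$. Pass to a further subsequence such that the projection of $x_j$ onto $\operatorname{span}\{w,x_1,\dots,x_{j-1}\}$ tends to zero. The Gram–Schmidt process then gives an orthonormal sequence $a_j\perp w$ with $\|x_j-\ell a_j\|\to0$.

We claim that, for each fixed $r\in(0,\ell)$,
$$\langle F(ra_j),a_j\rangle\to0,\qquad F(ra_j)\rightharpoonup w.\tag{15}$$
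Apply monotonicity to the pairs $(0,ra_j)$ and $(ra_j,x_j)$. Since $F$ is bounded on bounded sets,
$$0\le\langle F(ra_j),a_j\rangle\le\langle F(x_j),a_j\rangle+o(1)=o(1).$$
Next let $g$ be a weak cluster point of $F(ra_j)$. Passing to the limit in $\langle F(ra_j)-F(x),ra_j-x\rangle\ge0$ gives $\langle g-F(x),x\rangle\le0$ for all $x$. Taking $x=t(g-w)$, dividing by $t$ and letting $t\downarrow0$, we get $g=w$. This proves (15).

Put $\tau_n=1-2^{-n}$, $r_1=\ell/2$ and $r_{n+1}=\tau_nr_n$. Then $\inf_nr_n>0$. Choose a subsequence $e_n=a_{j_n}$ inductively so that the numbers
$$b_{nm}=\frac{\alpha_n}{r_n}\langle F(r_ne_n),e_m\rangle$$
satisfy $|b_{nm}|\le2^{-n-m-1}$ for all $n,m\ge1$. This is possible by taking $j_n$ large at stage $n$. Indeed, (15) and $w\perp e_m$ control $b_{nm}$ for $m\le n$, while $a_j\rightharpoonup0$ controls $b_{mn}$ for $m<n$.

On $E=\overline{\operatorname{span}}\{e_n\}$, define linear operators by
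$$Be_n=\sum_mb_{nm}e_m,\qquad V=I-B,\qquad Ue_n=\tau_ne_{n+1}.$$
The Hilbert–Schmidt norm of $B$ is at most $1/6$, so $V$ is invertible. For $0\ne x=\sum_n\xi_ne_n$,
$$2\langle Bx,x\rangle\le\Big(\sum_n2^{-n}|\xi_n|\Big)^2\le\sum_n2^{-n}\xi_n^2 ,$$
and therefore
$$\|Vx\|^2\ge\sum_n\tau_n\xi_n^2>\|Ux\|^2 .$$

Let $D$ now be the closed ball of radius $\ell$ about $0$, and put
$$T_1=\dots=T_N=T:=P_DUV^{-1}P_E .$$
This mapping is nonexpansive, has bounded range, fixes $0$, and satisfies $\|Tx\|<\|x\|$ for $x\ne0$. Hence (2) holds with $C=\{0\}$.

The points $u_n=r_ne_n-\alpha_nF(r_ne_n)$ satisfy $P_Eu_n=r_nVe_n$, so $Tu_n=r_{n+1}e_{n+1}$. Thus they form a run. But $\|u_n\|\ge\|Tu_n\|=r_{n+1}$ is bounded away from zero, which contradicts (I). $\square$

When none of (a)–(c) is available, escape to infinity can be prevented by the expanding truncations used in stochastic approximation (Ref. 18).

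**Corollary 3.1.** Assume the hypotheses of Theorem 3.1, without (a)–(c), and fix $a\in H$. Modify Algorithm 3.1 by resetting $u_n$ to $a$ whenever $\|u_n\|$ exceeds one plus the number of earlier resets. Then only finitely many resets occur, and $u_n\to u^*$ in norm.

**Proof.** Put $R=\|a-u^*\|+1$. If there were infinitely many resets, one would occur at an index $n\ge n(R)$ with the threshold already above $\|u^*\|+3R$. By Theorem 3.1(i), no further reset could follow. So there are finitely many. After the last one the sequence is a bounded run, and Theorem 3.1(i) gives convergence. $\square$

## 4. Applications to Constrained Generalized Pseudoinverse

Let $K\subset H$ be nonempty, closed and convex, let $A\ne0$ be a bounded linear operator on $H$, and let $b\in H$. Assume that the set $S_b$ of minimizers of $\|Ax-b\|$ over $K$ is nonempty. In Refs. 1, 5 and 6, the $K$-constrained generalized pseudoinverse selects the point of $S_b$ that minimizes a function with strongly monotone Lipschitzian gradient. Theorem 3.1 allows a wider class of functions.

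**Definition 4.1.** A function $\theta:H\to\mathbb R$ is *admissible* if it is strictly convex, is bounded on bounded sets, and has the Kadec–Klee property: $x_i\rightharpoonup x$ and $\theta(x_i)\to\theta(x)$ imply $x_i\to x$. If $\theta$ attains its minimum on $S_b$, the unique minimizer is denoted by $\hat A_{K,\theta}(b)$.

For example, let $L$ be a bounded linear operator and $\theta(x)=(1+\|x\|^2)^{1/2}+\|Lx\|$. Both summands are weakly lower semicontinuous, so $x_i\rightharpoonup x$ and $\theta(x_i)\to\theta(x)$ force $\|x_i\|\to\|x\|$. Thus $\theta$ is admissible. It is coercive and Lipschitzian, but it is not strongly convex, and it is not differentiable if $L\ne0$.

**Lemma 4.1.** If $\theta$ is admissible, then $\partial\theta$ has nonempty values and is bounded on bounded sets, strictly monotone and of class $(S)_+$.

**Proof.** All but the last assertion are standard (Ref. 19). Let $x_i\rightharpoonup x$ and $g_i\in\partial\theta(x_i)$, with $\limsup_i\langle g_i,x_i-x\rangle\le0$. We have $\theta(x_i)\le\theta(x)+\langle g_i,x_i-x\rangle$. Together with weak lower semicontinuity, this gives $\theta(x_i)\to\theta(x)$. Hence $x_i\to x$. $\square$

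**Theorem 4.1.** Let $\theta$ be admissible and attain its minimum on $S_b$. Let $0<\lambda\le2/\|A\|^2$, and let $\alpha_n\ge0$ satisfy (P1)–(P3) with $N=1$. Given $u_0\in H$, put
$$y_n=P_K\big(u_{n-1}-\lambda A^*(Au_{n-1}-b)\big),\qquad g_n\in\partial\theta(y_n),\qquad u_n=y_n-\alpha_ng_n .$$
Then $u_n\to\hat A_{K,\theta}(b)$ in norm in each of the following cases:

- (a) $K$ is bounded;
- (b) $\theta$ has a Lipschitzian gradient;
- (c) $\partial\theta$ has at most linear growth and $\sum_n\alpha_n^2<\infty$.

**Proof.** Since $\|I-\lambda A^*A\|\le1$, the mapping $Tx=P_K(x-\lambda A^*(Ax-b))$ is nonexpansive. The optimality condition for the least-squares problem gives $\operatorname{Fix}(T)=S_b$. Since $\theta$ is continuous, the subdifferential sum rule shows that $\hat A_{K,\theta}(b)$ solves $\mathrm{VI}(\partial\theta,S_b)$. In case (b), the gradient is cocoercive by the Baillon–Haddad theorem (Ref. 19). The conclusion follows from Lemma 4.1 and Theorem 3.1(ii). $\square$
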